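# UPDATING EXACT PENALTY COEFFICIENTS WITHOUT KNOWING THE LAGRANGE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study rules that raise, and never lower, the $m$ coefficients of an exact penalty function. A rule sees only a global minimizer of each penalized problem and the function values there. We ask by what factor the final vector must exceed the smallest exact vector, in a prescribed monotone norm.

For every such norm and every $1<q<\infty$, the best factor is at most the constant in Doob's $L^q$ maximal inequality for that norm. An exact vector must exist, but no convexity or constraint qualification is needed. For $\ell_q$-sums of arbitrarily many copies of the norm, Doob's constant is the exact answer, already for convex programs with a unique multiplier.

An explicit algorithm achieves $O(\log m)$ for every symmetric norm. It achieves $O(\log^3 m\,\log 2n)$ for the largest eigenvalue of a weighted sum of $n\times n$ curvature matrices. The best factor never exceeds $2\sqrt m$, and for some norms it is at least $m^{0.29}$. All these results also hold for online covering.

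**Key Words:** Exact penalty functions, Lagrange multipliers, penalty updates, online covering, maximal inequalities.

## I. Introduction

For a convex program, a vector of penalty coefficients is exact when it dominates the absolute value of a Lagrange multiplier (Bertsekas [2]). Lasserre [1] and Han and Mangasarian [3] give local versions for regular nonconvex programs. Lasserre observes that a single coefficient penalizes some constraints too heavily and slows the computation, and he asks for a way to update the coefficients separately. Convergence results for such updates are known (see Dolgopolik [4]). Our question is how much over-penalization they must cause.

We consider the usual kind of rule, in which a coefficient is never lowered. This restriction matters. If coefficients may be lowered at no cost, an exhaustive search by increasing norm avoids over-penalization.

In section II we show that the question is equivalent to online covering, and that it is governed by martingale maximal inequalities. Theorems 1 and 2 are the main results. In section III we estimate the constants for the norms of most interest. In section IV we give an explicit algorithm and an example.

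For online covering with a linear cost, the optimal order $\log m$ is due to Buchbinder and Naor [5]. Later work treats maxima of linear costs [6], convex costs with monotone gradient [7], and sums of $\ell_q$ norms [8]. Kesselheim, Molinaro and Singla [9] obtain polylogarithmic ratios for symmetric norms through supermodular approximation. To our knowledge the following are new:

- the characterization by Doob's constant;
- the optimal order $\log m$ for the class of all symmetric norms;
- the bounds for the eigenvalue norm;
- the polynomial lower bound for general norms.

The maximal constants come from the theory of Banach lattices [10]. Turning a martingale inequality into a strategy is Burkholder's method [11], in the form developed in [12] and [13].

## II. Updating Rules and Maximal Inequalities

### II.1. Notations and Definitions

Consider

$$(P)\qquad \min f(x),\quad x\in X,\quad h_i(x)=0\ \text{ or }\ h_i(x)\le 0,\quad i=1,\dots,m .$$

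The set $X$ is compact, the functions are continuous, and (P) is feasible with value $f^*$. Let $v_i=|h_i|$ for an equality and $v_i=(h_i)_+$ for an inequality. Put

$$p(x,c)=f(x)+\langle c,v(x)\rangle,\qquad c\in R^m_+ .$$

A vector $\lambda\in R^m_+$ is *exact* if $p(x,\lambda)\ge f^*$ on $X$.

**Norms.** We fix a *monotone* norm on $R^m$, meaning that $|c|\le|c'|$ implies $\|c\|\le\|c'\|$. Its dual $\|\cdot\|_*$ is also monotone. Inequalities and maxima ($\vee$) of vectors are taken by coordinates. After rescaling the constraints we may assume $\|e_i\|=1$. Then $\|\mathbf 1\|\le m$, and $\|\lambda\|\le1$ implies $\lambda\le\mathbf 1$. In bounds containing $\ln m$ we assume $m\ge2$.

**Rules.** A *rule* proposes vectors $c_0,c_1,\dots$ deterministically. After proposing $c_k$ it receives a minimizer $x_k$ of $p(\cdot,c_k)$ on $X$, together with $f(x_k)$ and $h(x_k)$. It has no other access to (P). It stops when $x_k$ is feasible, and $x_k$ then solves (P).

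Let $\bar c=\max_k c_k$. For an increasing rule this is the last vector proposed. A rule has *ratio* $r$ if there is a constant $\beta$ with the following property. On every problem that has an exact vector, and whichever minimizers are returned, the rule stops and

$$\|\bar c\|\le r\|\lambda\|+\beta\qquad\text{for every exact }\lambda .$$

We write $\rho$ for the infimum of these ratios. Our upper bounds use increasing rules. Our lower bounds hold for all rules.

**Covering.** A *covering procedure* receives nonzero vectors $a_1,a_2,\dots\in R^m_+$, called cuts, one at a time. It outputs $0\le z_1\le z_2\le\cdots$ with $\langle a_t,z_t\rangle\ge1$. It has ratio $r$ if always $\|z_t\|\le r\,\mathrm{OPT}_t$, where

$$\mathrm{OPT}_t=\min\{\|\lambda\| : \lambda\ge0,\ \langle a_s,\lambda\rangle\ge1\text{ for }s\le t\}.$$

**Martingales.** A martingale is a finite sequence $M_0,\dots,M_T$ with values in $R^m_+$, on a finite probability space with filtration $(\mathcal F_t)$. We write $E_t$ for conditional expectation and $M^*=\max_tM_t$. For $1<q<\infty$, let $D_q$ be the least constant such that

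$$E\|M^*\|^q\le D_q^q\,E\|M_T\|^q\qquad\text{for all martingales.}$$

Also let

$$D=\sup\{E\|M^*\| : \|M_T\|\le1\text{ everywhere}\}.$$

For $m=1$, Doob's inequality and its classical sharpness give $D_q=q/(q-1)$. By equivalence of norms, $D_q$ is always finite.

### II.2. Proposition 1 (Reduction to covering)

Let $\mathcal L$ be the following class of problems. The constraints are $x_i\le0$, the set $X\subset R^m$ is a polytope with $0$ in its interior, and $f$ is convex, piecewise linear, and equal to $-\langle\lambda,x\rangle$ near $0$ for some $\lambda\ge0$. Thus $0$ is a solution, the constraint gradients are independent, and $\lambda$ is the unique multiplier.

*(a) Let a covering procedure have ratio $r$, and let $\varepsilon>0$ and $c_0>0$. There is an increasing rule starting at $c_0$ such that, for every exact $\lambda$,*

$$\|\bar c\|\le(1+\varepsilon)r\|\lambda\|+\|c_0\| .$$

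*It makes at most $1+\sum_i\log_{1+\varepsilon}(\bar c_i/c_{0,i})$ minimizations.*

*(b) If a rule has ratio $r$ on $\mathcal L$, there are covering procedures of every ratio $r'>r$.*

Hence $\rho$ is also the best covering ratio, and it does not change if we restrict attention to $\mathcal L$.

**Proof.** (a) Suppose $x_k$ is infeasible. For every exact $\lambda$ we have $p(x_k,c_k)\le f^*\le p(x_k,\lambda)$. So the cut

$$a_{k+1}=v(x_k)/\langle c_k,v(x_k)\rangle\tag{1}$$

satisfies $\langle a_{k+1},\lambda\rangle\ge1$. Give it to the procedure and set $c_{k+1}=c_0\vee(1+\varepsilon)z_{k+1}$. The norm bound follows.

Since $\langle a_{k+1},z_{k+1}\rangle\ge1=\langle a_{k+1},c_k\rangle$, we have $z_{k+1,i}\ge c_{k,i}$ for some $i$. That coefficient is multiplied by at least $1+\varepsilon$. This gives termination and the count.

(b) Fix $0<\varepsilon<1$ and let $w_t=(\varepsilon/2)^t$. Say that $c$ *misses* cut $s$ if $\langle a_s,c\rangle\le1-\varepsilon$. In that case let $t$ be the least index minimizing $w_t(\langle a_t,c\rangle-1)$. We have $t\le s$, because the term of index $s$ is at most $-\varepsilon w_s$, while later terms are at least $-\varepsilon w_s/2$. Answer the proposal $c$ with

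$$x=h(x)=w_ta_t,\qquad f(x)=-w_t .$$

This point is infeasible, and it does not depend on the cuts after $s$.

Run the rule with these answers until it first proposes a vector that misses none of the first $s$ cuts. Let $z_s$ be the maximum of all proposals so far, divided by $1-\varepsilon$. Then $z_s$ depends only on $a_1,\dots,a_s$, satisfies these cuts, and increases with $s$.

We now show that the answers come from a problem in $\mathcal L$. Fix $T$ and let $\lambda$ attain $\mathrm{OPT}_T$. Let $\Pi$ be the convex hull of the points

$$(w_ta_t,\,-w_t),\quad t\le T,\qquad\text{and}\qquad(u,\,-\langle\lambda,u\rangle),\quad \|u\|_\infty\le w .$$

Let $X$ be the projection of $\Pi$ on $R^m$, and let $f(x)=\min\{y:(x,y)\in\Pi\}$. Then $f(x)\ge-\langle\lambda,x\rangle$, with equality near $0$. So the problem is in $\mathcal L$ and $\lambda$ is exact.

Choose $w>0$ so small that $|\langle c-\lambda,u\rangle|<\varepsilon w_T$ whenever $\|u\|_\infty\le w$ and $\|c\|\le r\|\lambda\|+\beta$. Every proposal of the rule on this problem obeys the latter bound. Writing $(x,f(x))$ as a convex combination of the generating points, we get

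$$p(x,c)\ge f(x)+\langle c,x\rangle=\sum_{t\ge1}\theta_tw_t(\langle a_t,c\rangle-1)+\theta_0\langle c-\lambda,u\rangle .$$

Also $p(w_ta_t,c)\le w_t(\langle a_t,c\rangle-1)$. Thus, when $c$ misses a cut, our answer is a true minimizer with its true value.

The simulation therefore ends, and $\|z_T\|\le(r\,\mathrm{OPT}_T+\beta)/(1-\varepsilon)$. Applying it to the cuts $a_t/K$ and dividing the output by $K$ replaces $\beta$ by $\beta/K$. After seeing $a_1$, choose $K$ so that $\beta/K\le\varepsilon\,\mathrm{OPT}_1$. Q.E.D.

**Note.** Part (a) uses only $p(x_k,c_k)\le f^*$. The set $X$ may be a small ball around a local solution, which is the setting of [1].

### II.3. Theorem 1 (Sufficient condition)

*For every monotone norm and every $1<q<\infty$,*

$$\rho\le D_q\qquad\text{and}\qquad\rho\le4D .$$

**Proof.** We treat two cases together:

- (i) $\Lambda=R^m_+$, $F(c)=\|c\|^q$, $G(\lambda)=D_q^q\|\lambda\|^q$;
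- (ii) $\Lambda=\{\lambda\ge0:\|\lambda\|\le1\}$, $F(c)=\|c\|$, $G(\lambda)=D$.

For $c,y\in R^m_+$ define

$$U(c,y)=\sup_M E\big[F(c\vee M^*)-G(M_T)+\langle y,M_T\rangle\big],$$

where $M$ ranges over martingales with values in $\Lambda$. By the definition of the constants, $U(0,0)\le0$.

*One step.* Suppose $U(c,y)<\infty$, $b\ge0$ and $\|b\|_*\le1/2$. We claim that some $c'\ge c$ satisfies

$$U(c',y+b)\le U(c,y)+\langle b,c'\rangle .\tag{2}$$

For each $M$, the function

$$J_M(c')=E\big[F(c'\vee M^*)-G(M_T)+\langle y+b,M_T\rangle\big]-\langle b,c'\rangle$$

is convex and continuous on $\{c'\ge c\}$. Take martingales $M^1,\dots,M^k$, padded to a common length, and convex weights $\theta_j$. Let $M$ start at $x=\sum_j\theta_jEM^j_T$, then choose $j$ with probability $\theta_j$ and follow $M^j$. This is a martingale with values in $\Lambda$. At $c'=c\vee x$ we get

$$\sum_j\theta_jJ_{M^j}(c')=E\big[F(c\vee M^*)-G(M_T)+\langle y,M_T\rangle\big]+\langle b,x-c'\rangle\le U(c,y).$$

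By the theorem of the alternative for convex inequalities, for every $\tau>0$ the system $J_{M^j}(c')<U(c,y)+\tau$, $j\le k$, has a solution $c'\ge c$. So the closed sets $\{c'\ge c:J_M(c')\le U(c,y)+\tau\}$ have the finite intersection property. Those with $M=0$ are compact. All of them therefore have a common point, which proves (2).

*Many steps.* Start from $c=y=0$. Apply (2) to successive inputs $b_1,b_2,\dots$, obtaining $c^1\le c^2\le\cdots$. Sum the inequalities, and bound $U$ from below using the constant martingale $\lambda$. This gives

$$F(c^k)\le G(\lambda)+\sum_{j\le k}\langle b_j,c^j-\lambda\rangle\qquad\text{for all }\lambda\in\Lambda .\tag{3}$$

*The procedure.* Fix $\varepsilon,\eta\in(0,1)$. When $a_t$ arrives, use the input $b=\eta2^{-t}a_t/\|a_t\|_*$ repeatedly, as long as the current $c$ has $\langle a_t,c\rangle<1-\varepsilon$. Then output $z_t=c/(1-\varepsilon)$.

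Let $\lambda\in\Lambda$ satisfy the cuts received. An input after which the loop continues contributes at most $-\varepsilon\eta2^{-t}/\|a_t\|_*$ to the sum in (3). Since $F\ge0$, the loop ends. Its last input contributes at most $\eta2^{-t}\|c\|$. Hence

$$F(c)\le G(\lambda)+\eta\|c\| .$$

In case (i), take $\eta=\varepsilon\min(1,\mathrm{OPT}_1^{\,q-1})$. Then $r=\|c\|/\mathrm{OPT}_t$ satisfies $r^q\le D_q^q+\varepsilon r$. Letting $\varepsilon\to0$ gives $\rho\le D_q$.

In case (ii), take $\eta=\varepsilon$. Then $\|z_t\|\le K=D/(1-\varepsilon)^2$ as long as $\mathrm{OPT}_t\le1$. In general, let $R$ be the least integer power of $2$ with $R\ge\mathrm{OPT}_t$. Whenever $R$ changes, start a fresh copy of the procedure, scaled by $R$. Output the maximum of all vectors produced. Its norm is at most $K(R+R/2+\cdots)\le4K\,\mathrm{OPT}_t$. Q.E.D.

### II.4. Theorem 2 (Necessary condition)

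Suppose the constraints form $N$ blocks of size $m$, for example one block per scenario. Measure $c=(c^1,\dots,c^N)$ by

$$\|c\|_{N,q}=\Big(\sum_{j=1}^N\|c^j\|^q\Big)^{1/q},$$

and let $\rho_{N,q}$ be the best ratio for this norm.

*For every monotone norm and every $1<q<\infty$,*

$$\sup_N\rho_{N,q}=D_q .$$

**Proof.** Summing over blocks shows that $\|\cdot\|_{N,q}$ has the same constant $D_q$. So Theorem 1 gives $\rho_{N,q}\le D_q$.

Conversely, take a martingale with $E\|M_T\|^q=1$ and $E\|M^*\|^q=d^q$, where $d$ is close to $D_q$. We may perturb the probabilities to rational numbers, recompute $M_t=E_tM_T$, and split atoms. So we may assume that the space is $\{1,\dots,N\}$ with the uniform law.

Let $q'=q/(q-1)$. By duality there is a random vector $\xi\ge0$ with $E\|\xi\|_*^{q'}=1$ and $E\langle\xi,M^*\rangle=d$. Let $y_{t,i}=\xi_i$ if $t$ is the first time at which $M_{t,i}=M_i^*$, and let $y_{t,i}=0$ otherwise. Put

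$$\bar y_t=E_ty_t,\qquad\beta_t=E\langle y_t,M_t\rangle=E\langle\bar y_t,M_T\rangle .$$

Then $\sum_ty_t=\xi$ and $\sum_t\beta_t=d$.

Draw a uniform permutation $\sigma$ of $\{1,\dots,N\}$. For each $t$ with $\beta_t>0$, in order, present the cut

$$\sum_j\langle\bar y_t(\sigma j),z^j\rangle\ge N\beta_t .$$

The vector with blocks $\lambda^j=M_T(\sigma j)$ satisfies every cut with equality. Its norm is $N^{1/q}$.

Let $z_t$ be the output of a covering procedure at time $t$. It is determined by knowing, for each $j$, which atom of $\mathcal F_t$ contains $\sigma j$. Given this information, $\sigma j$ is uniform on its atom. Therefore

$$E\sum_j\langle\xi(\sigma j),z_T^j\rangle\ \ge\ \sum_tE\sum_j\langle y_t(\sigma j),z_t^j\rangle\ =\ \sum_tE\sum_j\langle\bar y_t(\sigma j),z_t^j\rangle\ \ge\ Nd .$$

By Hölder's inequality the left side is at most $N^{1/q'}E\|z_T\|_{N,q}$. So for some $\sigma$ we have $\|z_T\|_{N,q}\ge dN^{1/q}$. Hence $\rho_{N,q}\ge d$. Q.E.D.

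**Note.** Taking $m=1$, the best ratio for the $\ell_q$ norm, uniformly in the number of constraints, is exactly $q/(q-1)$. For $q=2$ the upper bound is the familiar fact that small steps of dual ascent do not move away from $\lambda$. The theorem shows that no rule does better.

### II.5. Other Results

A maximal inequality is also necessary for a single norm, without blocks. It involves conditional quantiles in place of conditional means.

Let $\lambda\ge0$ be a random vector with $\|\lambda\|\le1$, on a finite filtered space. For $0<\delta\le1$, let $Q_{t,i}$ be the largest $s$ with $P(\lambda_i\ge s\mid\mathcal F_t)\ge\delta$. Let $\Phi(\delta)$ be the supremum of $E\|Q^*\|$ over all such $\lambda$ and all filtrations. Note that $\Phi\le m$.

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that, for every monotone norm,*

$$\frac{\kappa}{\ln m}\,\sup_\delta\delta^2\Phi(\delta)\ \le\ \rho\ \le\ 4+4\ln m\,\sup_\delta\delta\,\Phi(\delta).$$

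**Proof.** A mean is the integral of the quantiles, so $D\le\int_0^1\Phi$. Splitting this integral at $1/m$ and using Theorem 1 gives the upper bound.

For the lower bound, fix $\delta$ and write $\Phi=\Phi(\delta)$. Since $\rho\ge1$, we may assume $\delta^2\Phi\ge4$. Then $\Phi\ge4$ and $\delta\ge m^{-1/2}$.

*One copy.* Choose $\lambda$ with $E\|Q^*\|\ge3\Phi/4$. Let $S_{t,i}=0$ if $Q_{t,i}<1/m$, and otherwise let $S_{t,i}$ be $Q_{t,i}$ rounded down to a power of $2$. Then $\|Q^*\|\le2\|S^*\|+1$, so $E\|S^*\|\ge\Phi/4$.

Choose a random $\xi\ge0$ with $\|\xi\|_*\le1$ and $\langle\xi,S^*\rangle=\|S^*\|$. Define $y_t$ and $\bar y_t$ as in Theorem 2, with $S$ in place of $M$. Put

$$\theta_t=\langle\bar y_t,S_t\rangle,\qquad\Theta=\sum_t\theta_t .$$

Then $E\Theta=E\|S^*\|\ge\Phi/4$. We can have $\theta_t>0$ only when some coordinate of $S$ sets a positive record. This happens at most $2m^2$ times on each path.

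Applying the definition of $\Phi$ on an atom of $\mathcal F_t$ gives

$$E_t\sum_{s\ge t}\theta_s\le E_t\Big\|\max_{s\ge t}Q_s\Big\|\le\Phi .$$

Hence $E\Theta^2\le2\Phi\,E\Theta$. The Paley–Zygmund inequality now gives $P(\Theta\ge\Phi/8)\ge1/32$.

*The cuts.* Take $N=\lceil C\ln m/\delta\rceil$ independent copies, where $C$ is a large absolute constant. To *advance* a copy, reveal it up to its next time $t$ with $\theta_t>0$. It then holds the vector $g=\bar y_t/\theta_t$ and a credit $\theta_t$. If there is no such time, it becomes inactive.

First advance every copy. While at least $N/64$ copies are active, play the following round. Present the cut

$$\sum_{j\text{ active}}\langle g^j,z\rangle\ge\delta N/128 .$$

Subtract the least active credit $\Delta$ from all active credits, and advance the copies whose credit is zero.

There are at most $2m^2N$ rounds. With probability at least $1/2$, at least $N/64$ copies have $\Theta^j\ge\Phi/8$, and then $\sum\Delta\ge\Phi/8$. So $E\sum\Delta\ge\Phi/16$.

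*The optimum.* Condition on what is revealed at the start of a round. The copies remain independent. For an active copy at time $t$, the variable $\langle g^j,\min(\lambda^j,S_t^j)\rangle$ lies in $[0,1]$ and has mean at least $\delta$. By Chernoff's bound, $\sum_j\lambda^j$ violates the cut with probability at most $e^{-\delta N/512}$.

For large $C$, this vector therefore satisfies all the cuts except with probability $1/m$. The vector $\mathbf 1$ always satisfies them. Thus $E\,\mathrm{OPT}\le N+1$.

*The procedure.* Let $z$ be the output of a covering procedure in a given round, and let $z_{\rm end}$ be its last output. For each copy $j$, the fractions $\Delta/\theta_t^j$ spent at a given time $t$ add up to at most $1$. So

$$\langle\xi^j,z_{\rm end}\rangle\ge\sum_{\text{rounds with }j\text{ active}}\frac{\Delta}{\theta_t^j}\,\langle y_t^j,z\rangle .$$

Given what is revealed at the start of its round, each term has expectation $\Delta\langle g^j,z\rangle$. Summing over $j$ and using the cuts,

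$$N\,E\|z_{\rm end}\|\ge\frac{\delta N}{128}\cdot\frac{\Phi}{16}.$$

Thus $\rho(N+1)\ge\delta\Phi/2048$, which is the lower bound. Q.E.D.

**Theorem 4.** *For every monotone norm, $\rho\le2\sqrt m$. For $m=4^d$ there is a monotone norm with $\rho\ge(3/2)^d\ge m^{0.29}$.*

**Proof.** The John ellipsoid of the unit ball is invariant under changes of sign. So the norm is within a factor $\sqrt m$ of a weighted Euclidean norm. Doob's inequality in each coordinate gives $D_2\le2\sqrt m$, and Theorem 1 applies.

For the lower bound we iterate a tournament of the kind used in [6] and [7]. Similar iterated norms appear in [14]. Let $\|\cdot\|_0$ be the absolute value. For four blocks of size $4^d$, put

$$\|(u,w,u',w')\|_{d+1}=\max\big(\|u\|_d+\|w\|_d,\ \|u'\|_d+\|w'\|_d\big).$$

We build by induction an adversary that keeps $\mathrm{OPT}\le1$ and forces any increasing sequence satisfying its cuts to reach norm $(3/2)^d$. For $d=0$ it presents the cut $z\ge1$.

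For $d+1$, it first plays the strategy of level $d$ against $u+u'$. Afterwards $\|u\|_d+\|u'\|_d\ge(3/2)^d$. By symmetry assume $\|u\|_d\ge\frac12(3/2)^d$. It then plays the strategy of level $d$ against $w$. This forces $\|u\|_d+\|w\|_d\ge(3/2)^{d+1}$.

Let $\lambda^1$ and $\lambda^2$ be vectors of norm at most $1$ satisfying the cuts of the two plays. Then $(0,\lambda^2,\lambda^1,0)$ satisfies all the cuts and has norm at most $1$. Q.E.D.

**Note.** Two questions remain open. The bounds of Theorem 3 involve different powers of $\delta$, so they do not determine $\rho$ for every single norm. The worst exponent in Theorem 4 is also unknown.

## III. Particular Norms

### III.1. Definitions

A monotone norm is *symmetric* if it is invariant under permutations of the coordinates. Examples are the total weight and the sum of the $k$ largest coefficients.

Given nonzero positive semidefinite $n\times n$ matrices $H_i$, the *curvature norm* of $c$ is the largest eigenvalue of $\sum_i|c_i|H_i$. If $-H_i\preceq\nabla^2h_i\preceq H_i$, linearizing the constraints along a step $u$ changes the penalty term by at most $\frac12\|c\|\,\|u\|_2^2$. So this norm controls how much the coefficients can shorten the steps of a descent method such as the one in [1].

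For a symmetric norm let $\varphi(k)=\|e_1+\dots+e_k\|$. For $0<s\le1$, let $k(s)$ be the largest $k\le m$ with $\varphi(k)\le2/s$, and put

$$\gamma(s)=k(s)/\varphi(k(s)).$$

Let $N_z(s)$ be the number of coordinates of $z$ that exceed $s$. We shall use two facts:

$$\sum_{i:\ \lambda_i>s/2}\lambda_i\le\gamma(s)\qquad\text{if }\lambda\ge0,\ \|\lambda\|\le1,\tag{4}$$

$$\|z\|\le1+2\ln m+\int_{1/m}^1\frac{N_z(s)}{\gamma(s)}\,ds\qquad\text{if }0\le z\le\mathbf 1 .\tag{5}$$

For (4), monotonicity shows that at most $k(s)$ coordinates exceed $s/2$. Averaging over permutations shows that any $k$ coordinates sum to at most $k/\varphi(k)$.

For (5), decompose $z$ into level sets to get $\|z\|\le1+\int_{1/m}^1\varphi(N_z(s))\,ds$. Then use $\varphi(N)\le(1+N/k)\varphi(k)$ with $k=k(s)$.

### III.2. Results

**Theorem 5.** *The constant $D$, and hence $\rho/4$, is at most:*

*(a) $1+4\ln m$ for a symmetric norm;*

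*(b) $1+(1+4\ln k)\ln m$ for the norm $\|A|c|\|_Y$, where $A$ is a nonnegative $k\times m$ matrix with no zero column and $Y$ is a symmetric norm;*

*(c) $1+C\ln m\,\ln^2(3n)$ for a curvature norm, where $C$ is an absolute constant.*

**Proof.** Let $M$ be a martingale with $\|M_T\|\le1$.

(a) Doob's weak inequality gives

$$sP(M_i^*>s)\le E[M_{T,i};\,M_i^*>s]\le\tfrac s2P(M_i^*>s)+E[M_{T,i};\,M_{T,i}>s/2].$$

Summing over $i$ and using (4), we get $EN_{M^*}(s)\le2\gamma(s)/s$. Now apply (5).

For (b) and (c) we use the weighting idea of Fefferman and Stein [15]. Let $\xi\ge0$ be random, with $\|\xi\|_*\le1$ and $\langle\xi,M^*\rangle=\|M^*\|$. Put $\xi_t=E_t\xi$ and $\xi^*=\max_t\xi_t$. Define $Z_{-1}=\mathbf 1/m$ and $Z_t=Z_{t-1}\vee M_t$.

When $\Delta Z_{t,i}=Z_{t,i}-Z_{t-1,i}$ is positive, we have $Z_{t,i}=M_{t,i}=E_tM_{T,i}$. Therefore

$$E[\xi_i\,\Delta Z_{t,i}]=E[\xi_{t,i}\,\Delta Z_{t,i}]=E[M_{T,i}\,\xi_{t,i}\,\Delta Z_{t,i}/Z_{t,i}].$$

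Since $\sum_t\Delta Z_{t,i}/Z_{t,i}\le\ln m$, we obtain

$$E\|M^*\|\le1+\ln m\;E\langle M_T,\xi^*\rangle .\tag{6}$$

(b) Take $\xi=A^{\mathsf T}\zeta$, where $\zeta\ge0$ is a unit vector of $Y^*$ norming $AM^*$. Then $\langle M_T,\xi^*\rangle\le\|\max_tE_t\zeta\|_{Y^*}$. Apply (a) to the symmetric norm $Y^*$.

(c) Let $W$ be the projection on a top eigenvector of $\sum_iM_i^*H_i$, and take $\xi_i=\operatorname{tr}(H_iW)$. We use Junge's noncommutative Doob inequality [16], with the order of the constant given in [17]. It states that for $1<s\le2$ and a random positive semidefinite matrix $W$, there is a random matrix $V$ with $V\succeq E_tW$ for all $t$ and

$$(E\operatorname{tr}V^s)^{1/s}\le C'(s-1)^{-2}(E\operatorname{tr}W^s)^{1/s},$$

where $C'$ is absolute.

Here $\xi_i^*\le\operatorname{tr}(H_iV)$ and $\sum_iM_{T,i}H_i\preceq I$. Hence

$$E\langle M_T,\xi^*\rangle\le E\operatorname{tr}V\le C'n^{1-1/s}(s-1)^{-2}.$$

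Take $s=1+1/\ln(3n)$ and use (6). Q.E.D.

**Note.** The order in (a) cannot be improved, by the classical example for the total weight [5]. Present the cut $\sum_{i\in I}z_i\ge1$, starting with all indices, and remove the largest coordinate from $I$ each time. Then $\mathrm{OPT}=1$, while $\|z\|_1\ge1+\frac12+\dots+\frac1m$.

## IV. The Algorithm

The rule of Theorem 1 uses the function $U$, which we do not claim can be computed efficiently. For symmetric norms and curvature norms there is an explicit rule. It uses the multiplicative update of [5], with a price $w_i$ for each constraint.

**Prices for a symmetric norm.** Take $w_i=1/\gamma(z_i)$.

**Prices for a curvature norm.** Put

$$\ell=1+\lfloor\log_2m\rfloor,\qquad\eta=\frac1{4\ell^2\ln m},\qquad B=\eta\sum_iz_iH_i .$$

Initially $w_i=2\operatorname{tr}(H_ie^B)$. The price $w_i$ is doubled whenever $\operatorname{tr}(H_ie^B)$ reaches it.

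### IV.1. The Algorithm

**Step 0:** Choose $c_0>0$. Set $k=0$ and $R=0$.

**Step 1:** Compute a minimizer $x_k$ of $p(\cdot,c_k)$. If it is feasible, stop. Otherwise form the cut $a$ given by (1).

**Step 2:** Compute $\mathrm{OPT}$ for the cuts formed so far. If $\mathrm{OPT}>R$, let $R$ be the least integer power of $2$ with $R\ge\mathrm{OPT}$, set $z=\mathbf 1/m$, and initialize the prices.

**Step 3:** While $R\langle a,z\rangle<1$, increase each coordinate with $z_i<1$ at the rate $\dot z_i=a_iz_i/w_i$.

**Step 4:** Set $c_{k+1}=c_k\vee2Rz$ and $k=k+1$. Go to Step 1.

Step 2 is a convex program in $m$ variables. In Step 3 the prices are piecewise constant, so each $z_i$ is piecewise exponential.

### IV.2. Convergence

**Theorem 6.** *Let $K=1+4\ln m$ for a symmetric norm, and $K=1+4\ell^2\ln m\,\ln(2n)$ for a curvature norm. If (P) has an exact vector, the algorithm stops at a solution after at most $1+\sum_i\log_2(\bar c_i/c_{0,i})$ minimizations, and*

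$$\|\bar c\|\le8K\|\lambda\|+\|c_0\|\qquad\text{for every exact }\lambda .$$

**Proof.** It suffices to show that Step 3 ends and that $\|z\|\le K$ at all times. The doubling argument of Theorem 1 and the proof of Proposition 1(a), with $\varepsilon=1$, then give the result.

Fix a moment of the run, and consider the period since $R$ last changed. There is $\mu\ge0$ with $\|\mu\|\le1$ and $R\langle a,\mu\rangle\ge1$ for all cuts so far. In particular $\mu\le\mathbf 1$. The prices are bounded, so Step 3 ends at the latest when every $z_i$ with $a_i>0$ has reached $1$.

During Step 3 we have $\langle a,z-\mu\rangle<0$, and the coordinates with $z_i=1$ contribute nonnegative terms to this sum. Removing them gives

$$\sum_iw_i\dot z_i\le\sum_i\mu_iw_i\,\dot z_i/z_i .\tag{7}$$

*Symmetric norms.* Integrate (7) and use (4):

$$0\ \ge\ \int_{1/m}^1\frac{\sum_{i:\,z_i>s}(s-\mu_i)}{s\,\gamma(s)}\,ds\ \ge\ \int_{1/m}^1\Big(\frac{N_z(s)}{2\gamma(s)}-\frac1s\Big)ds .$$

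So the integral in (5) is at most $2\ln m$, and $\|z\|\le1+4\ln m$.

*Curvature norms.* Let $\Psi=\operatorname{tr}e^B$. Its initial value is at most $ne^\eta$, and $\dot\Psi\le\eta\sum_iw_i\dot z_i$. The prices never decrease, and each $\ln z_i$ grows by at most $\ln m$. So (7) gives, with the current prices,

$$\Psi\le ne^\eta+\eta\ln m\,\langle\mu,w\rangle .\tag{8}$$

The difficulty is that $e^B$ need not increase with $B$, so a price may be much larger than the current value of $\operatorname{tr}(H_ie^B)$. We bound the prices by a dyadic decomposition of Rademacher–Menshov type (compare [18]).

Renumber the constraints in the order in which their prices were last set. Let $B_i$ be the value of $B$ at that time, so that $B_1\preceq\dots\preceq B_m\preceq B$. Put $V_i=e^{B_i/2}$ and $V_0=0$. Then $w_i=2\|H_i^{1/2}V_i\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

For $1\le i<j$, the Golden–Thompson inequality gives

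$$\operatorname{tr}(V_iV_j)\ge\operatorname{tr}e^{(B_i+B_j)/2}\ge\operatorname{tr}V_i^2 .$$

Hence, for $0\le i<j$,

$$\|V_j-V_i\|_F^2\le\operatorname{tr}V_j^2-\operatorname{tr}V_i^2 .\tag{9}$$

For a dyadic interval of integers $I=(i,j]\subset(0,m]$, write $V_I=V_j-V_i$. These intervals have $\ell$ different lengths, so (9) gives $\sum_I\|V_I\|_F^2\le\ell\Psi$. Each $V_i$ is a sum of at most $\ell$ distinct $V_I$. Since $\sum_i\mu_iH_i\preceq I$,

$$\langle\mu,w\rangle\le2\ell\sum_I\sum_i\mu_i\|H_i^{1/2}V_I\|_F^2\le2\ell\sum_I\|V_I\|_F^2\le2\ell^2\Psi .$$

By (8) and the choice of $\eta$, we get $\Psi\le2ne^\eta$. Finally $e^{\eta\|z\|}\le\Psi$, so $\|z\|\le1+\ln(2n)/\eta=K$. Q.E.D.

### IV.3. An Example

Measure the coefficients by their total weight. A single common coefficient loses a factor $m$ when the multiplier is unique and has only one nonzero component. The obvious remedy is to multiply the coefficient of each violated constraint by $10$. This can be far worse.

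Let $X$ be the convex hull of $0$ and the points $(e_t+10^{-m}e_m)/t$ for $t=1,\dots,m-1$. Consider

$$\min\ -2(x_1+\dots+x_{m-1}),\qquad x\in X,\quad x_i\le0,\quad i=1,\dots,m .$$

The vector $(2,\dots,2,0)$ is exact. The penalty function is linear on $X$, and its value at vertex $t$ is $(c_t+10^{-m}c_m-2)/t$. Start from $c_0=\mathbf 1$.

(a) With the obvious rule, the minimizers are the vertices $t=1,\dots,m-1$ in turn. Each of them violates constraint $m$. The rule ends with $c_m=10^{m-1}$, although this constraint needs no penalty at all.

(b) By Theorem 6, the algorithm ends with total weight at most $m+16(m-1)(1+4\ln m)$.
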